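# A SHORT PROOF OF THE RATE OF CONVERGENCE FOR THE GAUSSIAN MIXTURE SIEVE

Claude

*Autonomous unpublished manuscript*

Genovese and Wasserman bounded the Hellinger error of maximum likelihood over Gaussian mixtures with a growing number of components. We give an elementary, self-contained proof of their theorem. Unbiased rounding shows that a finite subset of the sieve dominates its whole convex hull, pointwise and up to a factor close to one. Markov's inequality, applied to a bounded likelihood ratio, then gives the rate. The ordinary and robust sieves are handled together. The conclusion is stronger than the original: the error probability is exponentially small, and no moment condition on the mixing measure is needed. In particular, the ordinary sieve remains consistent when the mixing measure has heavy tails.

KEY WORDS: Hellinger Distance, Maximum Likelihood, Mixtures, Randomized Rounding, Sieves.

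## 1. INTRODUCTION

A density can be estimated by fitting a mixture of Gaussians and letting the number of components grow with the sample size. Genovese and Wasserman (2000), henceforth GW, established a rate of convergence for this procedure. Their proof computes the bracketing entropy of the sieve, invokes the likelihood ratio inequality of Wong and Shen (1995), and bounds two moments of the log likelihood ratio between the true density and an approximating mixture. (Our references to their theorems and sections follow the version of November 11, 1998.)

Ghosal and van der Vaart (2001) obtained nearly parametric rates when the scales lie between two positive constants and the mixing measure is compactly supported or sub-Gaussian. They combine moment matching with bracketing entropy. For location mixtures, Zhang (2009) gave a direct argument based on moment matching, a finite net and truncation of the sample space, and Ma, Wu and Yang (2024) simplified it. Kaji (2026) proved a general sieve theorem, whose hypotheses still include an entropy integral and a moment bound for a log likelihood ratio. Here we prove the theorem of GW in its full generality using only Jensen's inequality, Markov's inequality and counting.

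Write $\phi(x;\mu,\sigma)$ for the $N(\mu,\sigma^2)$ density. Given an integer $k\ge1$ and numbers $0<s\le S\le m$, put $R=[-m,m]\times[s,S]$ and

$$
\mathcal M=\Big\{p_0\psi+\sum_{j=1}^k p_j\,\phi(\cdot\,;\mu_j,\sigma_j):\ (\mu_j,\sigma_j)\in R,\ p_j\ge0,\ \sum_{j=0}^k p_j=1\Big\}. \tag{1}
$$

In the *ordinary sieve*, $p_0=0$ throughout. In the *robust sieve*, $p_0$ is free and $\psi$ is any fixed density; GW use a Cauchy density. The observations $X_1,\dots,X_n$ are independent with density

$$
f_0(x)=\int\phi(x;\mu,\sigma)\,dP(\mu,\sigma),
$$

where $P$ is any probability measure on $\mathbb R\times(0,\infty)$. Let $\delta=P(R^c)$. Let $\hat f$ be any maximizer of the likelihood over $\mathcal M$; one exists by compactness. The loss is

$$
d_H^2(f_0,f)=\int\big(\sqrt{f_0}-\sqrt f\,\big)^2=2-2\int\sqrt{f_0f},
$$

and $\Pr^*$ denotes outer probability.

The proof has two steps. In Section 2 we construct a finite subset of $\mathcal M$ that nearly dominates every mixture over $R$. This one set controls both the approximation error and the stochastic error. In Section 3 we deduce that $\hat f$ nearly maximizes the likelihood over a convex class, which lets us work with a likelihood ratio bounded by 2. Section 4 recovers the statement of GW, and Section 5 contains some remarks.

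Our main conclusion is that, for $n\ge3$ and with probability at least $1-e^{-\sqrt n}$,

$$
d_H^2(f_0,\hat f)\le 4\delta+34\rho,\qquad\text{where}\quad \rho=\max\Big\{\frac{7m}{ks},\ \sqrt{\frac{m\log n}{ns}}\Big\}. \tag{2}
$$

## 2. DOMINATING THE MIXTURES

Let $\mathcal C$ be the set of functions $p_0\psi+\int_R\phi(\cdot\,;\mu,\sigma)\,dQ$, where $Q$ is a nonnegative measure, $p_0\ge0$ and $p_0+Q(R)\le1$. For the ordinary sieve, again $p_0=0$. This set is convex and contains $\mathcal M$.

**THEOREM 1.** *Let $\rho\in(0,1/16]$ be any number with $k\ge 7m/(s\rho)$. There is a finite set $\mathcal G\subset\mathcal M$ of strictly positive densities, with*

$$
\log|\mathcal G|\le\frac{7m}{s\rho}\log\frac4\rho,
$$

*such that each $f\in\mathcal C$ satisfies $f\le(1+3\rho)g$ on all of $\mathbb R$ for some $g\in\mathcal G$.*

We round the components first and the weights second.

**LEMMA 1.** *There are $K\le 6m/(s\rho)$ Gaussian densities $\phi_1,\dots,\phi_K$, with parameters in $R$, such that*

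$$
\phi(x;\mu,\sigma)\le e^{\rho}\sum_{j=1}^K w_j(\mu,\sigma)\,\phi_j(x)\qquad\text{for all }x\in\mathbb R,\ (\mu,\sigma)\in R, \tag{3}
$$

*where $w(\mu,\sigma)$ is a probability vector depending continuously on $(\mu,\sigma)$.*

PROOF. Let $\epsilon=\sqrt\rho\le1/4$. As levels for the precision $\sigma^{-2}$, take the finitely many distinct numbers

$$
\max\{s^{-2}(1+\epsilon)^{-j},\,S^{-2}\},\qquad j=0,1,2,\dots.
$$

At level $\tau$, cut $[-m,m]$ into $\lceil m\sqrt\tau/\epsilon\rceil$ equal intervals, each of length at most $2\epsilon/\sqrt\tau$. Center a Gaussian of precision $\tau$ at every endpoint. Since $m\sqrt\tau\ge1$, this level contributes at most $m\sqrt\tau/\epsilon+2\le2m\sqrt\tau/\epsilon$ densities. Hence

$$
K\le\frac{2m}{s\epsilon}\Big(1+\sum_{j\ge0}(1+\epsilon)^{-j/2}\Big)=\frac{2m}{s\epsilon^2}\big(1+2\epsilon+\sqrt{1+\epsilon}\big)\le\frac{6m}{s\rho}.
$$

Fix $(\mu,\sigma)\in R$. Round $\sigma^{-2}$ at random to one of the two neighboring levels, obtaining $T$ with $ET=\sigma^{-2}$. Then round $\mu$ to one of the two neighboring endpoints at level $T$, obtaining $Z$ with $E(Z\mid T)=\mu$. Values already on the grid stay put. Let $w(\mu,\sigma)$ be the law of $(Z,T)$; it is given by linear interpolation in each step and so is continuous.

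A variable confined to an interval of length $\ell$ has variance at most $\ell^2/4$. Thus $T\operatorname{Var}(Z\mid T)\le\epsilon^2$, and

$$
E\,T(x-Z)^2\le\sigma^{-2}(x-\mu)^2+\epsilon^2.
$$

Also, $Y=\sigma^2T-1$ has mean zero and $|Y|\le\epsilon$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,

$$
E\log T\ge\log\sigma^{-2}-\epsilon^2.
$$

By Jensen's inequality and these two bounds,

$$
\log E\,\phi(x;Z,T^{-1/2})\ \ge\ \tfrac12E\big[\log T-T(x-Z)^2-\log2\pi\big]\ \ge\ \log\phi(x;\mu,\sigma)-\epsilon^2.
$$

This is (3). □

**LEMMA 2.** *For each $L\ge1$ there is a set $W$ of at most $(4/\rho)^L$ strictly positive probability vectors in $\mathbb R^L$ with the following property. If $q_j\ge0$ and $\sum_jq_j\le1$, then some $p\in W$ satisfies $q_j\le(1+\rho)p_j$ for all $j$.*

PROOF. Let $N=\lceil L/\rho\rceil$. Let $W$ consist of the vectors $\nu/(N+L)$, where $\nu_1,\dots,\nu_L$ are positive integers with sum $N+L$. Then

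$$
|W|\le\binom{N+L}{L}\le\Big(\frac{e(N+L)}L\Big)^L\le\big(e(\rho^{-1}+2)\big)^L\le(4/\rho)^L.
$$

The integers $\lfloor Nq_j\rfloor+1$ have sum at most $N+L$. Increase the first until the sum is $N+L$, and call the result $\nu$. Then $q_j\le\nu_j/N\le(1+\rho)\nu_j/(N+L)$. □

PROOF OF THEOREM 1. Take the densities of Lemma 1, together with $\psi$ in the robust case. There are $L\le K+1\le7m/(s\rho)\le k$ of them. Let $\mathcal G$ be the set of their mixtures with weights in $W$. These mixtures are strictly positive, lie in $\mathcal M$, and number at most $(4/\rho)^L$.

Given $f\in\mathcal C$, integrate (3) with respect to $Q$. This bounds $f$ by $e^\rho$ times a combination of the $L$ densities, with nonnegative weights of sum at most one. By Lemma 2, $f\le e^\rho(1+\rho)g$ for some $g\in\mathcal G$. Finally, $e^\rho(1+\rho)\le(1+\rho)/(1-\rho)\le1+3\rho$. □

REMARK. Jiang and Zhang (2009, Proposition 5) and Soloff, Guntuboyina and Sen (2021) bound the likelihood lost by moving a location mixture onto a grid. Lemma 1 is a location-scale relative of those results, with a loss that does not depend on $x$. Li and Barron (1999) showed that the average log likelihood of the best $k$-component mixture is within order $1/k$ of that of any mixture, with constants that depend on density ratios. Lemma 2 is standard rounding. Sets such as $W$ are called ratio covers by Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026), who construct them for general compact convex subsets of the nonnegative orthant.

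## 3. LARGE DEVIATION BOUND

For convex models, Pfanzagl (1988) and van de Geer (1993, 1996) replaced the likelihood ratio $f/f_0$ by the bounded ratio $2f/(f+f_0)$; see also Patilea (2001). Theorem 1 makes this device available for the nonconvex set $\mathcal M$. In the denominator we keep only the part of $f_0$ that comes from $R$. The final step, Markov's inequality and a union bound, is classical; compare Barron and Cover (1991) and Zhang (2009).

**THEOREM 2.** *Let $n\ge3$ and define $\rho$ by (2). For either sieve and every $t>0$,*

$$
{\Pr}^*\big(d_H(f_0,\hat f)>t\big)\le\exp\Big\{-n\Big(\frac{t^2}2-2\delta-16\rho\Big)\Big\}. \tag{4}
$$

PROOF. We may assume $t^2<2$, since otherwise the left side is zero. We may then assume $\rho\le1/16$, since otherwise the right side exceeds one. Take $\mathcal G$ from Theorem 1. By (2), $4/\rho\le\rho^{-2}\le n$, and so

$$
\log|\mathcal G|\le\frac{7m\log n}{s\rho}\le7n\rho.
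$$

Let $h=\int_R\phi(\cdot\,;\mu,\sigma)\,dP$. Then $h\in\mathcal C$, $h\le f_0$ and $\int(f_0-h)=\delta$. By convexity, $(\hat f+h)/2\in\mathcal C$, so $(\hat f+h)/2\le e^{3\rho}g$ for some $g\in\mathcal G$. The likelihood of $g$ is positive and at most that of $\hat f$. Therefore

$$
\prod_{i=1}^n\frac{2\hat f}{\hat f+h}(X_i)\ge e^{-3n\rho}. \tag{5}
$$

Let $\mathcal U$ be the set of those functions $u=(1+3\rho)g$, $g\in\mathcal G$, which dominate some $f\in\mathcal M$ with $d_H(f_0,f)>t$. This set is not random. If $d_H(f_0,\hat f)>t$, then $\hat f\le u$ for some $u\in\mathcal U$. Since $y\mapsto2y/(y+h)$ is nondecreasing, (5) then gives

$$
\prod_{i=1}^n\frac{2u}{u+h}(X_i)\ge e^{-3n\rho}. \tag{6}
$$

Now fix $u\in\mathcal U$, and a density $f\le u$ with $d_H(f_0,f)>t$. Because $u+h\ge2\sqrt{fh}$ and $h\le f_0$,

$$
\begin{aligned}
\frac{2u}{u+h}\,f_0&=\frac{2fh}{u+h}+\frac{2u}{u+h}(f_0-h)+\frac{2h}{u+h}(u-f)\\
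&\le\sqrt{ff_0}+2(f_0-h)+2(u-f).
\end{aligned}
$$

Integrating, and using $\int(u-f)=3\rho$, we get

$$
E\,\frac{2u}{u+h}(X_1)\le1-\frac{t^2}2+2\delta+6\rho.
$$

By independence, Markov's inequality and $1+y\le e^y$, the event (6) has probability at most $\exp\{-n(t^2/2-2\delta-9\rho)\}$. Summing over the at most $e^{7n\rho}$ members of $\mathcal U$ proves (4). □

The choice $t^2=4\delta+34\rho$ gives (2), since $n\rho\ge\sqrt n$.

## 4. RATE OF CONVERGENCE

We first recall the statement of GW. Let $m=m_k\to\infty$ and $s=s_k\downarrow0$, write $R_k$ and $\delta_k$ for $R$ and $\delta$, and suppose that $r_k=\sqrt{8m_k/(ks_k)}\to0$. For the ordinary sieve they define

$$
\omega_k=2\delta_k\Big[2+\log\Big(1+a_k\sqrt{S^2+a_k^2}\Big)\Big]+\log(1+\delta_k)+2r_k,
$$

where $a_k$ is the least $a>0$ with $E_P(\sigma^{-1}e^{\mu^2/a^2}\mid R_k^c)\le a$. For the robust sieve they use instead

$$
\omega_k=2\delta_k\big[2+\log(1+\tilde a_k)\big]+2r_k,\qquad \tilde a_k=E_P(\mu^2/\sigma\mid R_k^c).
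$$

Let $\alpha,\beta>0$ and $\alpha_0,\beta_0\ge0$ satisfy $2\alpha+\beta\le1$ and $2\alpha_0+\beta_0\ge1$. Put

$$
k_n=\Big\lfloor\frac{n^\beta}{(\log n)^{\beta_0}}\Big\rfloor,\qquad t_n=\max\Big\{\frac{(\log n)^{\alpha_0}}{n^\alpha},\ 2\sqrt{\frac{\omega_{k_n}}{c_1}}\Big\},
$$

and let $\hat f_n$ be the estimate with $k=k_n$. Their main result (Theorem 5) and its robust version (Theorem 7) assert that, for certain positive constants $c_1$ and $c_2$,

$$
{\Pr}^*\big(d_H(f_0,\hat f_n)>t_n\big)\le4e^{-c_2nt_n^2}+\frac{4\log V_{k_n}}{c_1nt_n^2}. \tag{7}
$$

Here $V_k\ge1$ is an explicit quantity that grows with $a_k$ or $\tilde a_k$. We show that the second term can be deleted. The only property of $\omega_k$ that we need is

$$
\omega_k\ge4\delta_k+2r_k, \tag{8}
$$

which is evident for both definitions.

**THEOREM 3.** *Let $\omega_k$ be any numbers satisfying (8), and let $c_1,c_2>0$ with $c_1+c_2\le1/2$. For either sieve, and every $n\ge3$ large enough that $k_n\ge1$ and $s_{k_n}\le S\le m_{k_n}$,*

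$$
{\Pr}^*\big(d_H(f_0,\hat f_n)>t_n\big)\le e^{-c_2nt_n^2}.
$$

PROOF. Write $k=k_n$. As before, we may assume $t_n^2<2$. The conditions on the exponents and (8) give

$$
\frac{k\log n}n\le\frac{(\log n)^{2\alpha_0}}{n^{2\alpha}}\le t_n^2<2,\qquad r_k\le\frac{\omega_k}2\le\frac{c_1t_n^2}8<\frac18.
$$

Since $m_k/s_k=kr_k^2/8$, it follows that

$$
\rho=r_k\max\Big\{\frac{7r_k}8,\ \sqrt{\frac{k\log n}{8n}}\Big\}\le\frac{r_k}2. \tag{9}
$$

Thus $2\delta_k+16\rho\le4\omega_k\le c_1t_n^2$, and Theorem 2 gives the result. □

REMARK. GW define $\delta_k$ using the open rectangle, and at one point they allow $k+1$ components. The first change can only increase $\delta_k$ and the second can only decrease $\rho$, so both versions are covered. Their proof, like Theorem 3, applies for $n$ beyond some $n_0$. For $n\le n_0$, (7) is trivially true once $c_2\le(\log2)/n_0$.

For particular mixing measures it is better to use (2) directly. By the Borel-Cantelli lemma, (2) holds almost surely for all large $n$, along any nonrandom sequence of sieves of the form (1). The rates below are therefore almost sure rates.

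### 4.1. Compact Support

Suppose $P$ is supported on a compact subset of $\mathbb R\times(0,S]$, so that $\delta_k=0$ for large $k$. With the choices $m_k/s_k=(\log k)^\eta$, $\eta>0$, and $k_n\sim n^{2/3}/(\log n)^{1/3}$ made by GW, (2) gives

$$
d_H(f_0,\hat f_n)=O\big((\log n)^{(1+\eta)/4}\,n^{-1/4}\big).
$$

This implies their rate $(\log n)^{(1+\eta)/6}n^{-1/6}$.

If $R$ is a fixed rectangle containing the support and $k_n\ge\sqrt{n/\log n}$, then (2) gives $(\log n/n)^{1/4}$ for either sieve. This is the order reported for the robust sieve in the published version of GW.

### 4.2. Non-Compact Support

Suppose only that $P(\sigma\le S)=1$. Then $\delta_k\to0$. If $k_n\to\infty$ and $k_n\log n=O(n)$, the identity in (9) shows that $\rho\to0$. Hence the ordinary sieve is consistent however heavy the tails of $P$ may be. The inconsistency conjectured in Section 4.2 of GW does not occur.

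In their examples $s=S=1$, and $\mu$ has a density $p$ with one of two kinds of tail.

(i) Suppose $p(\mu)\propto e^{-\lambda|\mu|}$ for large $|\mu|$, with $\lambda>0$. Take $m=(\log n)/(2\lambda)$ and $k\ge\sqrt n$. Then $\delta=O(n^{-1/2})$ and $\rho=O(n^{-1/2}\log n)$, so the rate is $(\log n)^{1/2}n^{-1/4}$.

(ii) Suppose $p(\mu)\propto|\mu|^{-\lambda}$ for large $|\mu|$, with $\lambda>1$. Take $m=(n/\log n)^{1/(2\lambda-1)}$ and $k\ge m^\lambda$. Then $\delta$ and $\rho$ are both $O(m^{1-\lambda})$, so the rate is $(\log n/n)^{(\lambda-1)/(4\lambda-2)}$.

These rates hold for both sieves. The argument of GW requires the robust sieve in each case, and also $\lambda>3$ in case (ii).

## 5. CONCLUDING REMARKS

Moment conditions enter the original proof because $\log(f_0/f)$ can be very large where the sieve has little mass. The ratio $2u/(u+h)$ never exceeds 2, so the part of $P$ outside $R$ costs only $2\delta$, wherever it lies. This is why we need neither a Kullback-Leibler approximation nor a long-tailed component. Baraud and Birgé (2018, Section 6) showed that maximum likelihood is robust in a similar sense on convex models. Theorem 1 shows that the Gaussian sieve is close enough to convex to behave in the same way.

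We do not claim that the exponent $1/4$ is sharp. Under their additional assumptions, Ghosal and van der Vaart (2001) and Zhang (2009) obtain faster rates by longer arguments. Like Theorems 5 and 7 of GW, our results concern nonrandom $k$, $m$ and $s$; we have not considered choosing them from the data.
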